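# When Can Consistent Classifiers Be Made to Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consistency proof for semi-supervised cross-validation model selection uses a noise condition to make the learned classifiers converge, and not only their errors. We ask which assumptions can take its place, and give exact answers for two kinds of assumptions.

If the label probabilities are Lipschitz functions of summable combinations of base functions, then a universally consistent algorithm can be made to converge if and only if the base class is a universal Glivenko–Cantelli class. The same criterion decides the question for smoothness spaces, even for algorithms that know the input distribution and need to be consistent only on the space in question. For assumptions that restrict the values of the label probabilities, we find two geometric criteria, one for universally consistent algorithms and one for algorithms tailored to the assumption. With three labels, convergence can be possible even though no fixed tie-breaking rule can be learned.

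## 1 Introduction

A learning algorithm can approach the best possible error without ever deciding what to predict. Where two labels are equally likely, switching between them costs nothing, so the classifiers may keep changing while their errors converge.

We consider classification with a standard Borel input space $\mathcal X$ and labels $\mathcal Y=\{1,\dots,K\}$, $K\ge2$. Let $\Delta$ be the simplex of distributions on $\mathcal Y$, with vertices $e_y$ and center $u$. A *problem* consists of a marginal $\mu$ on $\mathcal X$ and measurable label probabilities $\eta\colon\mathcal X\to\Delta$. A label $y$ is *optimal* at $p\in\Delta$ if $p_y=\max_zp_z$, and a *Bayes classifier* predicts an optimal label almost everywhere. From $n$ iid labeled examples, and possibly unlabeled data and random bits, an algorithm measurably produces a classifier $f_n$. It is *consistent* on a problem if the error of $f_n$ tends to the Bayes error in probability, and *universally consistent* if this holds on all problems. It *converges* on a problem if there is a Bayes classifier $f$ such that
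$$d(f_n,f)=\mu\{x: f_n(x)\ne f(x)\}\to0\quad\text{in probability.}$$

Kääriäinen [1] selects models by a bound that charges for the disagreement $d$ between the final classifier and the classifiers learned during cross-validation. To make this charge vanish, he shows that consistent models converge when the best label always has a fixed advantage $c>0$ [1, Lemma 2], and he points out that consistency alone is not enough. His consistency argument needs only one convergent candidate, however, and the candidates are ours to design. So under which assumptions does a convergent algorithm exist?

For assumptions on the complexity of $\eta$, the answer is a uniform law of large numbers (Theorems 1 and 2). This is perhaps unexpected, since convergence is required only of each problem separately and at no particular speed. For assumptions on the values of $\eta$, the answer depends on how the permitted values are arranged around the ties (Theorem 3). Our algorithms are deterministic and use no unlabeled data, while our impossibility proofs apply even when $\mu$ is known.

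The closest earlier results that we know give sufficient conditions. Rigollet and Vert [2] estimate density level sets with flat parts by shifting the threshold according to a known Hölder rate. We borrow this device, but read the shift off the data using Rademacher penalties [3]. Luedtke and van der Laan [4] observe that estimated treatment rules need not stabilize at ties, and develop inference that does not require them to. Approximate replicability [5] concerns agreement between two runs at one sample size and does not provide a limit. On the negative side, we build on two classical ideas: topological obstructions to consistent estimation [6], and hiding structure at scales that a sample cannot resolve [7]. To our knowledge, the characterizations below are new.

## 2 Convergence and oscillation

At every $x$, each non-optimal label loses by a positive amount. Hence an algorithm is consistent exactly when the probability that $f_n(X)$ is non-optimal tends to zero, where $X\sim\mu$ is a fresh input. In particular, consistency implies convergence if there are no ties.

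Fix an algorithm, a marginal $\mu$, and a set $A$ with $\mu(A)>0$. Write
$$\pi_{n,y}(\eta)=P(f_n(X)=y\mid X\in A),$$
where the probability includes the training data. The algorithm *oscillates* on a problem if this sequence has no limit for some $A$ and $y$. Oscillation excludes convergence, even to a limit that depends on the sample.

We write $\rightharpoonup$ for weak convergence in $L^2(\mu)$, coordinatewise for vectors. Since $L^2(\mu)$ is separable, its closed balls are weakly compact and metrizable. A subset of $A$ is *small* if its measure is less than $\mu(A)/(2K)$.

**Lemma 1** *If $\eta^r\rightharpoonup\eta$, then $\pi_{n,y}(\eta^r)\to\pi_{n,y}(\eta)$ for all $n$ and $y$.*

*Proof.* The distribution of the test input, the unlabeled data, and the random bits does not depend on $\eta$. Integrating them out writes $\pi_{n,y}(\eta)$ as a finite sum of terms
$$\int\Phi(x_1,\dots,x_n)\prod_{i=1}^n\eta_{y_i}(x_i)\,d\mu^n,$$
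with $\Phi$ bounded and independent of $\eta$. Such a term converges if $\Phi$ is the indicator of a product set. These indicators span a dense subspace of $L^1(\mu^n)$, and the products of label probabilities are bounded by 1. □

All our impossibility results come from the next lemma.

**Lemma 2** *Let $M$ be a complete metric space, let $\omega\mapsto\eta^\omega$ map $M$ to label probabilities continuously in $L^1(\mu)$, and let $G\subseteq M$ be nonempty. Suppose that for all $\omega\in G$, $y\in\mathcal Y$, and $\gamma>0$ there are $\omega_1,\omega_2,\ldots\in G$ within distance $\gamma$ of $\omega$ such that $\eta^{\omega_r}\rightharpoonup\bar\eta$ and*
$$\limsup_n\pi_{n,y}(\bar\eta)<1/(2K).\tag{1}$$
*Then the algorithm oscillates on $(\mu,\eta^\omega)$ for some $\omega\in M$.*

*Proof.* For each $y$ and $N$, consider the points $\omega$ in the closure $\overline G$ for which $\pi_{n,y}(\eta^\omega)<1/(2K)$ for some $n\ge N$. By Lemma 1 they form an open subset of $\overline G$. By Lemma 1 and (1), this subset is dense. Baire's theorem gives a point in all of these sets. At that point $\liminf_n\pi_{n,y}\le1/(2K)$ for every $y$. Since $\sum_y\pi_{n,y}=1$, the $K$ sequences cannot all converge. □

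Condition (1) holds whenever the algorithm is consistent on $(\mu,\bar\eta)$ and the points of $A$ at which $y$ is optimal for $\bar\eta$ form a small set.

## 3 Convergence based on complexity assumptions

A uniformly bounded class of measurable functions is *universal Glivenko–Cantelli* (UGC) if, for every $\mu$, sample means converge to expectations uniformly over the class, almost surely. The speed may depend on $\mu$. A class is *pointwise measurable* if every member is the pointwise limit of a sequence from one countable subclass. We use the following theorem of van Handel [8, Theorem 1.3]: a uniformly bounded, pointwise measurable class on a standard Borel space is UGC if and only if it is totally bounded in $L^1(\mu)$ for every $\mu$.

### 3.1 Structural risk minimization with a tolerance

Let $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ be countable UGC classes of $[0,1]$-valued functions. Enumerate the $[0,1]$-valued simple functions with rational values over a countable algebra generating the Borel sets, and add the first $j$ of them to $\mathcal G_j$. The classes remain UGC, and their union now approximates every $\eta_y$ in every $L^2(\mu)$. The algorithm has three steps.

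- For $j\le n$, compute $R_j=E_\sigma\sup_{g\in\mathcal G_j}\frac1n\sum_i\sigma_ig(x_i)$, where the $\sigma_i$ are independent fair signs, and put $\alpha_j=4R_j+3\sqrt{2\ln n/n}$. Let $J$ be the largest $j\le n$ with $\alpha_j\le1/j$, or 1 if there is none.
- For each $y$, let $\hat\eta_y$ be the first $g\in\mathcal G_J$ for which $\frac1n\sum_i(g(x_i)-I(y_i=y))^2$ is within $1/J$ of its infimum.
- Predict the smallest $y$ that passes the test $\hat\eta_y(x)\ge\max_z\hat\eta_z(x)-J^{-1/3}$.

**Lemma 3** *This algorithm is universally consistent. It converges whenever $\inf_{g\in\mathcal G_j}\|g-\eta_y\|_2^2=O(1/j)$ for all $y$.*

*Proof.* By desymmetrization, $ER_j$ is at most $n^{-1/2}$ plus twice the expected uniform deviation of the sample means over $\mathcal G_j$. So $\alpha_j\to0$ in probability for each fixed $j$, and $J\to\infty$ in probability.

For a $[0,1]$-valued class, each one-sided uniform deviation is, with probability at least $1-\delta$, at most twice the empirical Rademacher average plus $3\sqrt{\ln(2/\delta)/(2n)}$ [9, Theorem 3.3]. By contraction [9, Lemma 5.7], the squared losses of $\mathcal G_j$ have Rademacher average at most $2R_j$. Take $\delta=2n^{-4}$. With probability at least $1-4Kn^{-3}$, the true and empirical squared errors then differ by at most $\alpha_j$ on $\mathcal G_j$, for all $j\le n$ and all $y$. Thus, with probability tending to one,
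$$\|\hat\eta_y-\eta_y\|_2^2\le\inf_{g\in\mathcal G_J}\|g-\eta_y\|_2^2+3/J.$$
On every problem, both the right side and the tolerance $J^{-1/3}$ tend to zero in probability. This proves consistency.

Under the additional hypothesis the right side is $O(1/J)$. By Chebyshev's inequality, $\max_y|\hat\eta_y-\eta_y|\le J^{-1/3}/2$ outside a set of measure $O(J^{-1/3})$. Outside this set all optimal labels pass the test, and all labels that lose by more than $2J^{-1/3}$ fail it. The set where some label loses by an amount in $(0,2J^{-1/3}]$ has measure tending to zero. So $f_n$ converges to the classifier that predicts the smallest optimal label. □

### 3.2 Necessity of the Glivenko–Cantelli property

For the converse, we show that a class that is not totally bounded yields functions that are mostly zero, but whose weak limit is positive throughout a fixed set. The first paragraph of the proof is the standard construction of a Young measure.

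**Lemma 4** *Let $\mathcal F$ be a class of measurable $[-1,1]$-valued functions that is not totally bounded in $L^1(\mu)$. There is a set $A$ with $\mu(A)>0$ and the following property. For every bounded measurable $v$ and all $\ell,\theta>0$, there are a smooth periodic $\beta\colon\mathbb R\to[0,1]$ and functions $w_r$ in the convex hull of $\mathcal F$ such that, with $v_r=v+\ell w_r$,*

*(a) $\beta(v_r)\rightharpoonup b$, where $b>0$ almost everywhere on $A$;*

*(b) $\mu\{v_r\in\operatorname{supp}\beta\}<\theta$ for all $r$.*

*Proof.* Take $\varphi_1,\varphi_2,\ldots\in\mathcal F$ whose pairwise $L^1$ distances are bounded away from zero. After passing to a subsequence, each power $\varphi_r^i$ has a weak limit $m_i$. If a rational polynomial $\sum c_it^i$ is nonnegative on $[-1,1]$, then $\sum c_im_i\ge0$ almost everywhere. By the Riesz representation theorem, for almost every $x$ the $m_i(x)$ are therefore the moments of a distribution $\nu_x$ on $[-1,1]$. If $m_2=m_1^2$ almost everywhere, then $\varphi_r\to m_1$ in $L^2$, which is impossible. Choose $\kappa>0$ so that $A=\{m_2-m_1^2\ge\kappa^2\}$ has positive measure. For almost every $x\in A$, the support of $\nu_x$ contains two points at least $\kappa$ apart.

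We may assume $\theta<1$. Fix an integer $N>4/(\theta\kappa)$. Given $X=x$, let $W$ be the mean of $N$ independent draws from $\nu_x$. Sending $r_1,\dots,r_N$ to infinity one at a time takes every product $\prod_j\varphi_{r_j}^{i_j}$ weakly to $\prod_jm_{i_j}$. There are countably many choices of exponents, so by metrizability a single sequence of $N$-tuples attains all these limits. Let $w_r$ be the mean of the functions in the $r$th tuple. Then
$$\Psi(v+\ell w_r)\rightharpoonup E[\Psi(v(X)+\ell W)\mid X=\cdot\,]\tag{2}$$
for polynomials $\Psi$, and hence for all continuous $\Psi$ by uniform approximation.

Let $\beta$ have period $L=\ell\kappa$ and be positive on exactly one open interval of length $\theta L/2$ per period. Let $\tilde\beta$ be a continuous $L$-periodic majorant of the indicator of $\operatorname{supp}\beta$, with mean less than $\theta$. By averaging over translations, we can translate both functions so that $E\tilde\beta(v(X)+\ell W)<\theta$. By (2), claim (b) holds once finitely many $r$ are discarded.

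For almost every $x\in A$, the conditional support of $v(x)+\ell W$ contains an arithmetic progression that spans at least $L$ and has step at most $2\ell/N<\theta L/2$. This progression meets the open set $\{\beta>0\}$. So (2) with $\Psi=\beta$ gives (a). □

A *combination* of $\mathcal F$ is a function $v=\sum_ia_i\varphi_i$ with $\varphi_i\in\mathcal F$ and finite *weight* $\sum_i|a_i|$. A problem is *built from* $\mathcal F$ if $\eta=\psi(v_1,\dots,v_N)$ for finitely many combinations $v_i$ and a Lipschitz link $\psi\colon\mathbb R^N\to\Delta$. The learner is not told $N$, the weights, or the link.

**Theorem 1** *For a pointwise measurable class $\mathcal F$ of measurable $[-1,1]$-valued functions, the following are equivalent.*

1. *$\mathcal F$ is UGC.*
2. *Some universally consistent algorithm converges on every problem built from $\mathcal F$.*
3. *For every $\mu$, some algorithm is consistent on all problems with marginal $\mu$ and oscillates on none of those that are built from $\mathcal F$.*

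*Proof.* Assume 1. Let $\mathcal B_j$ consist of the functions $\psi(v_1,\dots,v_j)$, where $\psi\colon\mathbb R^j\to[0,1]$ is $j$-Lipschitz and the $v_i$ have weight at most $j$. The closed absolutely convex hull of a totally bounded set is totally bounded. The links are totally bounded in the uniform norm on $[-j,j]^j$, by the Arzelà–Ascoli theorem. Hence $\mathcal B_j$ is totally bounded in every $L^1(\mu)$.

Restrict to a countable dense set of links and to finite rational combinations of the countable subclass of $\mathcal F$. This gives a countable $\mathcal G_j\subseteq\mathcal B_j$ that is dense in $\mathcal B_j$ in every $L^2(\mu)$. We may take these classes to be nested. They are UGC by van Handel's theorem, and Lemma 3 gives 2. Clearly 2 implies 3.

Now suppose 1 fails. Choose $\mu$ for which $\mathcal F$ is not totally bounded, take $A$ from Lemma 4, and consider an algorithm that is consistent on all problems with marginal $\mu$. Let $M$ be the space of pairs $(v,\psi)$, where $v$ is a combination, identified with its coefficients in $\ell^1(\mathcal F)$, and $\psi\colon\mathbb R\to\Delta$ is Lipschitz. Use the $\ell^1$ norm for $v$, and the uniform norm plus the Lipschitz seminorm for $\psi$. Then $M$ is complete and $(v,\psi)\mapsto\psi(v)$ is continuous.

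Let $O_\psi$ be the interior of $\{\psi=u\}$. Let $G$ consist of the pairs for which the coordinates of $\psi$ are bounded away from zero and $\{x\in A:v(x)\notin O_\psi\}$ is small. It contains $(0,u)$.

Fix $(v,\psi)\in G$, $y$, and $\gamma$. Choose $\ell<\gamma/2$ so small that
$$T=\{x\in A:[v(x)-\ell,v(x)+\ell]\subseteq O_\psi\}$$
has a small complement in $A$. Choose $\theta>0$ with $\mu(A\setminus T)+\theta<\mu(A)/(2K)$. Take $\beta$ and $v_r$ from Lemma 4, and put
$$\psi'=\psi+\tau\beta\cdot(u-e_y).$$
For sufficiently small $\tau>0$, the coordinates of $\psi'$ are bounded away from zero and every $(v_r,\psi')$ is within $\gamma$ of $(v,\psi)$. If $x\in T$ and $v_r(x)\notin\operatorname{supp}\beta$, then $v_r(x)\in O_{\psi'}$. So $(v_r,\psi')\in G$ by (b).

Along a subsequence, $\psi'(v_r)$ has a weak limit $\bar\eta$ with values in $\Delta$. On $T$ we have $\bar\eta=u+\tau b\,(u-e_y)$, so by (a) the label $y$ is non-optimal almost everywhere on $T$. Thus (1) holds, and Lemma 2 shows that 3 fails. □

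The theorem gives convergence on problems built from any pointwise measurable VC class. It rules out a universally consistent algorithm that converges on all problems built from the functions $\cos(2\pi rx)$, $r\in\mathbb N$, on $[0,1]$.

For one known marginal, the exact criterion is total boundedness in $L^1(\mu)$. The proof above gives necessity. For sufficiency, apply Lemma 3 to nested finite classes $\mathcal G_j$ that are $j^{-1/2}$-nets of $\mathcal B_j$ in $L^2(\mu)$.

### 3.3 Smoothness spaces

The problem $\bar\eta$ in the last proof need not be built from $\mathcal F$. One might therefore hope to gain convergence by giving up consistency outside the assumed class. For smoothness assumptions this gains nothing.

A *smoothness space* is a Banach space $V$ of measurable functions on $\mathcal X$ with three properties: $\sup|v|\le\|v\|$ for all $v\in V$; the unit ball is pointwise measurable; and for every $C^\infty$ function $\chi\colon\mathbb R\to\mathbb R$, the map $v\mapsto\chi(v)$ takes bounded subsets of $V$ to bounded subsets of $V$. Such a space contains the constants. Products of bounded sets are bounded, because $4vw=(v+w)^2-(v-w)^2$.

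**Theorem 2** *Let $V$ be a smoothness space. If its unit ball is UGC, then some universally consistent algorithm converges on all problems with $\eta\in V^K$. Otherwise there is a marginal $\mu$ such that every algorithm that is consistent on the problems $(\mu,\eta)$ with $\eta\in V^K$ oscillates on one of them.*

*Proof.* Every such $\eta$ is built from the unit ball, with the Euclidean projection onto $\Delta$ as the link. So Theorem 1 gives the first claim.

For the second, choose $\mu$ for which the ball is not totally bounded, and take $A$ from Lemma 4. Let $M$ be the closed set of $\Delta$-valued members of $V^K$. Let $G$ consist of those $\eta\in M$ whose coordinates are bounded away from zero and for which $A\cap\{\eta\ne u\}$ is small. It contains the constant $u$. Fix $\eta\in G$, $y$, and $\gamma$, and choose $\theta>0$ with
$$\mu(A\cap\{\eta\ne u\})+3\theta<\mu(A)/(2K).$$

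Lemma 4 with $v=0$ and $\ell=1$ gives functions $b_r=\beta(w_r)$ that are bounded in $V$ and satisfy $\mu\{b_r\ne0\}<\theta$ and $b_r\rightharpoonup b$. Choose $\rho>0$ with $\mu(A\cap\{b<2\rho\})<\theta$. By Mazur's lemma, there are convex combinations $c_r$ of the $b_i$ that converge to $b$ in $L^2$. They too are bounded in $V$. Let $\chi$ be smooth with $\chi(t)=1/t$ for $t\ge\rho$, and set
$$s_r=1+(b_r-c_r)\chi(c_r).$$
The $s_r$ are bounded in $V$. We have $b_r-c_r\rightharpoonup0$ and $\chi(c_r)\to\chi(b)$ in $L^2$, with both sequences uniformly bounded, so $s_r\rightharpoonup1$. Moreover, $s_r=0$ wherever $b_r=0$ and $c_r\ge\rho$. Hence $\mu(A\cap\{s_r\ne0\})<3\theta$ for large $r$.

For a sufficiently small $\tau>0$ and all large $r$, the functions $\eta+\tau s_r(u-e_y)$ therefore lie in $G$, within $\gamma$ of $\eta$. Their weak limit $\bar\eta=\eta+\tau(u-e_y)$ belongs to $M$, so the algorithm is consistent on it. The label $y$ is non-optimal for $\bar\eta$ wherever $\eta=u$. Thus (1) holds and Lemma 2 applies. □

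For example, the bounded Hölder functions of a given exponent in $(0,1]$ on a complete separable metric space form a smoothness space. Its ball is totally bounded in every $L^1(\mu)$, by tightness and the Arzelà–Ascoli theorem. So convergence is possible for Lipschitz label probabilities on an infinite-dimensional separable Hilbert space, where no distribution-free rate is available for setting a tolerance. The ball of $C[0,1]$ is not UGC, so continuity is not enough even in one dimension.

## 4 Convergence based on noise conditions

We now let $\eta$ be arbitrarily irregular, but restrict its values to a nonempty set $H\subseteq\Delta$. We call these problems *$H$-problems*. The noise condition of [1], for a given $c$, has this form. We take $\mathcal X=[0,1]$, which covers every uncountable standard Borel space by isomorphism. Say that $y$ *dominates* $z$ if $q_y\ge q_z$ for all $q\in H$. Two conditions on $H$ will matter.

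**Dominance condition** At every $p\in H$, one of the optimal labels dominates all the optimal labels.

**Local condition** Every $p\in H$ has a neighborhood in $H$ throughout which one and the same label is optimal.

One lemma will show the necessity of both.

**Lemma 5** *Let $\mu$ be uniform, $H_0\subseteq\Delta$ finite, and $p\in H_0$. Suppose that for every $y$ and $\theta\in(0,1)$ there is a point $q\in(1-\theta)p+\theta\operatorname{conv}H_0$ such that $y$ is not optimal at $q$ and the algorithm is consistent on all $(H_0\cup\{q\})$-problems with marginal $\mu$. Then it oscillates on an $H_0$-problem.*

*Proof.* Let $A=[0,1]$. Let $M$ be the $H_0$-valued functions with the $L^1$ metric, and let $G$ consist of those for which $\{\eta\ne p\}$ is small. Given $\eta\in G$, $y$, and $\theta$, take $q$ as in the hypothesis. Let $s$ be an $H_0$-valued step function of period 1 and mean $q$ that equals $p$ on at least a fraction $1-\theta$ of each period. Put $\eta^r(x)=s(rx)$ where $\eta(x)=p$, and $\eta^r(x)=\eta(x)$ elsewhere.

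Each $\eta^r$ differs from $\eta$ on a set of measure at most $\theta$. For sufficiently small $\theta$, it is therefore in $G$ and within any prescribed $\gamma$ of $\eta$. Since $s(r\,\cdot)\rightharpoonup q$, the weak limit of $\eta^r$ equals $q$ on $\{\eta=p\}$ and $\eta$ elsewhere. It satisfies (1), and Lemma 2 applies. □

**Lemma 6** *Under the dominance condition, some universally consistent algorithm converges on all $H$-problems.*

*Proof.* Sort the labels by decreasing number of labels dominated. At $p\in H$, let $y^*$ be the first optimal label and let $y$ be an optimal label that dominates all optimal labels. By transitivity, $y$ dominates every label that $y^*$ does. By the ordering, the two then dominate the same labels. So $y^*$ dominates all labels that are optimal at $p$.

Divide $[0,1]$ into $J=\lceil\sqrt n\rceil$ equal intervals. Let $\hat\eta$ give the label frequencies in each interval, with value $u$ in empty ones. Predict the first $y$ with $\hat\eta_y(x)\ge\max_z\hat\eta_z(x)-n^{-1/8}$.

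Let $\eta^J$ be the $\mu$-average of $\eta$ on each interval. The usual histogram estimates give $\eta^J\to\eta$ in $L^1(\mu)$ and $E\|\hat\eta-\eta^J\|_1=O(\sqrt{J/n})=o(n^{-1/8})$. So with probability tending to one, only optimal labels pass the test at $X$. This proves universal consistency.

On an $H$-problem, domination survives averaging. Thus the first optimal label $y^*$ at $\eta(X)$ satisfies $\eta^J_{y^*}(X)\ge\eta^J_z(X)$ for every optimal $z$. It passes the test, and is predicted, with probability tending to one. □

The local condition supplies a safe label near each point of $H$, but these choices need not fit together. We join them using a theorem of Bressan and Colombo [10, Theorem 3]: a lower semicontinuous map from a separable metric space to the nonempty closed decomposable subsets of $L^1[0,1]$ has a continuous selection. A set is *decomposable* if, for any two members $h,h'$ and any measurable $E$, it contains the function equal to $h$ on $E$ and to $h'$ elsewhere.

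**Lemma 7** *Under the local condition, some algorithm converges on all $H$-problems.*

*Proof.* By the local condition, there are open sets $O_1,\dots,O_K\subseteq\Delta$ covering $H$ such that $y$ is optimal on $O_y\cap H$. Let $\mathcal L$ be the measurable $H$-valued functions on $[0,1]$, with the Lebesgue $L^1$ metric. For $g\in\mathcal L$, let $\Gamma(g)$ be the set of measurable $h\colon[0,1]\to\mathcal Y$ with $g(t)\in O_{h(t)}$ almost everywhere. This set is nonempty, closed, and decomposable.

If $g_r\to g$ and $h\in\Gamma(g)$, then the measure of $\{t:g_r(t)\notin O_{h(t)}\}$ tends to zero, because the $O_y$ are open. Changing $h$ on this set gives members of $\Gamma(g_r)$ that converge to $h$. So $\Gamma$ is lower semicontinuous and has a continuous selection $\sigma$.

To handle an unknown marginal, we pass to quantiles. Let $F$ and $Q$ be the distribution and quantile functions of $\mu$, and put $g=\eta\circ Q\in\mathcal L$. Define $F_n$ and $\tilde g_n$ in the same way from the empirical distribution $P_n$ of the labeled sample. Let $\xi_n$ be the supremum of $|P_n-P|$ over the events $\{X\in I\}$ and $\{X\in I,Y=y\}$, with $I$ an interval. These events form a VC class, so $\xi_n=O_P(n^{-1/2})$.

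Every $t\in(0,1]$ can be written as $t=P_n(X<x)+\lambda P_n(X=x)$ with $\lambda\in[0,1]$, and then
$$\int_0^t\tilde g_{n,y}=P_n(X<x,Y=y)+\lambda P_n(X=x,Y=y).$$
Replacing $P_n$ by $P$ in these two expressions gives a number $t'$ and the integral $\int_0^{t'}g_y$, and changes each expression by at most $\xi_n$. Hence $|\int_0^t(\tilde g_{n,y}-g_y)|\le2\xi_n$.

Average $\tilde g_n$ over each of $J=\lceil n^{1/4}\rceil$ equal intervals. Each coordinate of the result is within $4J\xi_n$ of the corresponding average of $g$, so the result tends to $g$ in $L^1$, in probability. Replace each value by a point of $H$ that is nearest to it up to an error of $1/n$. This gives $g_n\in\mathcal L$, and $g_n\to g$ in probability because $g$ is $H$-valued. For each $n$ only finitely many $g_n$ can occur, so these choices raise no measurability issue.

On each of the $J$ intervals, let $h_n$ be the label that $\sigma(g_n)$ takes most often. Put $h=\sigma(g)$. With disagreement measured by Lebesgue measure,
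$$d(h_n,h)\le2d(\sigma(g_n),h)+\min_sd(s,h),$$
where $s$ ranges over the labelings that are constant on the intervals. Both terms tend to zero in probability. The classifier is defined as follows.

- If $x$ is not in the sample, predict $h_n(F_n(x))$.
- If $x$ occurs $N\ge1$ times, predict the smallest label whose frequency at $x$ is within $N^{-1/3}$ of the largest.

At each atom of $\mu$, the prediction converges in probability to the smallest optimal label. For the remaining inputs, write $X=Q(U)$ with $U$ uniform. If $X$ is not an atom, then $F(X)=U$, and almost surely $X$ is not in the sample. In that case $F_n(X)$ lies in the same interval as $U$, except for a set of $U$ of measure at most $2(J+1)\xi_n$. So off the atoms $f_n$ converges to $h\circ F$. Finally, $h(U)$ is almost surely optimal at $g(U)=\eta(X)$, so the limit is a Bayes classifier. □

The three lemmas together give the characterization.

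**Theorem 3** *(a) Some universally consistent algorithm converges on all $H$-problems if and only if $H$ satisfies the dominance condition.*

*(b) Suppose that $H$ permits noise-free labels, that is, $e_1,\dots,e_K\in H$. Then some algorithm converges on all $H$-problems if and only if $H$ satisfies the local condition.*

*Proof.* Lemmas 6 and 7 give sufficiency.

Suppose the dominance condition fails at $p$. For each $y$ that is optimal at $p$, there are a label $z$ optimal at $p$ and a point $h^y\in H$ with $h^y_z>h^y_y$. For the other $y$, put $h^y=p$. In both cases $y$ is not optimal at $(1-\theta)p+\theta h^y$. Apply Lemma 5 with $H_0=\{p,h^1,\dots,h^K\}$.

Suppose the local condition fails at $p$. For every $y$ there are points $q\in H$ arbitrarily close to $p$ at which $y$ is not optimal. Given $\theta$, choose such a $q$ with $q\ge(1-\theta)p$ coordinatewise, so that $q\in(1-\theta)p+\theta\Delta$. An algorithm that converges on all $H$-problems is consistent on them. Lemma 5 with $H_0=\{p,e_1,\dots,e_K\}$ then gives a contradiction. □

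For two labels, view $H$ as a subset of $[0,1]$ that contains 0 and 1. A universally consistent algorithm can converge on all $H$-problems only if $1/2\notin H$. A tailored algorithm can also tolerate ties, provided that $H$ has a gap on at least one side of $1/2$.

The size of the gap must then be known. Each set $H_c=\{1/2\}\cup\{p:|2p-1|\ge c\}$ satisfies the local condition, but Lemma 5 with $H_0=\{0,1/2,1\}$ shows that no single algorithm serves every $c>0$. In [1], where ties are excluded, no knowledge of $c$ is needed.

With three labels, the limit may have to depend on more than the value $\eta(x)$. Let $H$ consist of $e_3$ and the polygonal path
$$e_1\ \to\ (2/5,2/5,1/5)\ \to\ (1/2,1/2,0)\ \to\ e_2.$$
Label 1 is optimal on the first two segments and label 2 on the last two. The first and last segments are disjoint, so the local condition holds and a convergent algorithm exists. Now let $\phi\colon H\to\mathcal Y$ be any fixed choice of optimal labels. Since the path is connected, $\phi$ fails to be locally constant at some $p$. The necessity proof of (b), with "$y$ is optimal at $q$" replaced throughout by "$y=\phi(q)$", shows that no algorithm converges to $\phi\circ\eta$ on all $H$-problems.

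## 5 Conclusions

Among smoothness assumptions, the ones that make convergent learning possible are exactly those with a uniform law of large numbers. For universally consistent algorithms, the same holds for problems built from an arbitrary pointwise measurable base class. Whenever convergence is possible in these settings, structural risk minimization with a data-dependent tolerance achieves it. When it is not possible, no amount of unlabeled data helps. For noise conditions, the dominance and local conditions mark the corresponding limits.

The results are asymptotic, and we make no claim of computational efficiency. The oscillations we construct may be very slow, so they do not imply that the cross-validation bound of [1] is loose. We also leave open what replaces Theorem 3(b) when $H$ does not contain all the vertices.

## References

[1] Matti Kääriäinen. Semi-supervised model selection based on cross-validation. Technical Report TR-05-010, International Computer Science Institute, 2005.

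[2] Philippe Rigollet and Régis Vert. Optimal rates for plug-in estimators of density level sets. *Bernoulli*, 15(4):1154–1178, 2009.

[3] Vladimir Koltchinskii. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47(5):1902–1914, 2001.

[4] Alexander R. Luedtke and Mark J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *The Annals of Statistics*, 44(2):713–742, 2016.

[5] Max Hopkins, Russell Impagliazzo, and Christopher Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.

[6] Lucien Le Cam and Lorraine Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *The Annals of Mathematical Statistics*, 31(1):140–150, 1960.

[7] András Antos, Luc Devroye, and László Györfi. Lower bounds for Bayes error estimation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 21(7):643–645, 1999.

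[8] Ramon van Handel. The universal Glivenko–Cantelli property. *Probability Theory and Related Fields*, 155:911–934, 2013.

[9] Mehryar Mohri, Afshin Rostamizadeh, and Ameet Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

[10] Alberto Bressan and Giovanni Colombo. Extensions and selections of maps with decomposable values. *Studia Mathematica*, 90(1):69–86, 1988.
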